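# A Pigeonhole Proof of the Guarantees for Partially Interpretable Decision Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially interpretable decision list answers some inputs with a few rules and passes the rest to a black box. Frost, Lipton, Mansour, and Moshkovitz (2024) proved that a greedy algorithm competes with any such list, up to constant factors, in length, coverage, and mistakes simultaneously. Their proof identifies the benchmark rules that are still large at each iteration, bounds their union, and takes a weighted average of their error rates. We prove the same theorem, with the same algorithm and constants, by one application of the pigeonhole principle. The proof shows that a single benchmark rule stays both large and accurate for the entire run. A small variation gives the exact worst-case factor for the mistakes.

**Keywords:** Interpretability, Decision Lists, Greedy Algorithms, Pigeonhole Principle

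## 1. Introduction

A person whose application is rejected can act on the decision more easily if it comes from a short rule. Short rules, however, may be accurate for only part of the population. A partially interpretable model uses them on that part and leaves everyone else to an opaque classifier. Its designer has three competing goals: few rules, many covered examples, and few errors among them.

Frost et al. (2024) showed that a greedy algorithm approximately meets all three. The difficulty in the analysis is that the algorithm always needs a rule with two properties. The rule must cover many new examples, to keep the list short, and it must be accurate on them.

In this paper we obtain both properties from one inequality. Each rule of the benchmark list receives a fixed *quota*, chosen so that a rule with more uncovered examples than its quota is both large and accurate. Until the algorithm stops, the uncovered examples of the benchmark outnumber all the quotas combined.

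### 1.1. Our results

We give a new proof of the following theorem, stated precisely as Theorem 3.

**Theorem 1 (Frost et al., 2024, informal)** *Against any benchmark list of length $k$, coverage $c$, and $b$ mistakes, the greedy algorithm attains length $O(k)$, coverage $\Omega(c)$, and $O(b)$ mistakes.*

The complete proof is in Appendix A. It has no lemmas and uses no outside result. As a supplement, on which that proof does not depend, Section 4.2 shows that the mistake factor in Theorem 3 is the best one that holds for all $k$.

### 1.2. Related work

The only earlier proof of Theorem 3 that we know is the original one (Frost et al., 2024, Appendix A). Table 1 compares the two.

**Table 1:** Comparison with the original proof. Numbered statements are those of Frost et al.

| Ingredient | Frost et al. (2024) | This paper |
|---|---|---|
| Splitting the benchmark rules into large and small | At every iteration | Not needed |
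| Lower bound on the union of the large rules | Claim 7 | Not needed |
| Coverage-weighted average of error ratios | Proof of Lemma 8 | Not needed |
| Rule compared with the greedy choice | Found anew at every iteration | Found once, by pigeonhole |

We keep three elementary steps of their argument. These are rewriting the benchmark as disjoint rules, reading off from the stopping condition how much of it is uncovered (their Claim 6), and adding up over the selected rules. The quotas replace the steps in between.

Comparing a greedy choice with a member of an optimal solution is the classical approach to set cover (Chvátal, 1979) and partial cover (Slavík, 1997). Zhang et al. (2017) apply it to the ratio of cost to coverage, and Calderon et al. (2018) additionally ignore sets that cover too few points. Those analyses concern weighted sets and lose a logarithmic factor. Merging two requirements by a linear combination is also a standard device, familiar from Lagrangian relaxation; see Könemann et al. (2006) for its use in partial cover. Our contribution is a combination that does not change during the run, so that it has to be examined only once.

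More recently, Schwartz et al. (2026) studied partially interpretable decision trees. They analyze a different algorithm and use the lists of Frost et al. as an experimental baseline.

## 2. Problem formulation

We use the model of Frost et al. (2024). Fix training examples $(x_1,y_1),\dots,(x_n,y_n)\in\mathcal X\times\mathcal Y$, identified with their indices. A *rule* $r$ is a pair $(\mathrm{cond},o)$ of a Boolean condition on $\mathcal X$ and a label in $\mathcal Y$. The examples it covers and those on which it errs are
$$C_r=\{i:\mathrm{cond}(x_i)\text{ holds}\},\qquad B_r=\{i\in C_r: y_i\neq o\}.$$

**Definition 2 (partially interpretable decision list)** *Such a list is a finite sequence of rules. On input $x$ it outputs the label of the first rule whose condition holds. If no condition holds, it outputs $\perp$ and a fixed black box makes the prediction.*

Let $C$ be the set of examples on which a list outputs a label, and let $B\subseteq C$ be those on which that label is wrong. We assume $C\ne\emptyset$, so that the following three measures are defined.

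1. **Length:** the number of rules.
2. **Coverage:** the fraction $|C|/n$.
3. **Mistakes:** the fraction $|B|/|C|$.

## 3. Algorithm

Algorithm 1 restates the algorithm of Frost et al. The set $U_t$ holds the examples that are uncovered when iteration $t$ begins. At that iteration, we call a rule $r$ *eligible* if $|U_t\cap C_r|\ge \ell n$, and its *ratio* is then $|U_t\cap B_r|/|U_t\cap C_r|$.

**Algorithm 1** Greedy construction of a list (Frost et al., 2024)

```
Input: n examples, thresholds ℓ, s ∈ (0,1), a family of rules
1: t ← 1;  U_1 ← {1,…,n};  start with the empty list
2: while fewer than s·n examples lie outside U_t do
3:     select an eligible rule r of minimum ratio
4:     append r to the list;  U_{t+1} ← U_t \ C_r;  t ← t+1
5: return the list
```

Ties are broken arbitrarily. The run would fail if Line 3 found no eligible rule, so the analysis must exclude this.

## 4. Provable guarantees

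Fix a benchmark list $(\mathrm{cond}_1,o_1),\dots,(\mathrm{cond}_k,o_k)$ with rules from a family $\mathcal R$. From now on, $C$ and $B$ denote its covered and misclassified examples.

Let $\mathcal R^{(\le k)}$ be the family of rules whose condition is a conjunction of at most $k$ conditions from $\mathcal R$, each possibly negated. As in Frost et al., it contains the $k$ rules
$$\bigl(\neg\mathrm{cond}_1\wedge\dots\wedge\neg\mathrm{cond}_{j-1}\wedge\mathrm{cond}_j,\ o_j\bigr),\qquad j=1,\dots,k.$$
This is the only property of the family that the main proof uses. We call the $j$-th of these *rule $j$*, and write $C_j$ and $B_j$ for its covered and misclassified examples. Rule $j$ covers exactly the examples that the benchmark decides at position $j$. Hence the sets $C_j$ partition $C$, and the sets $B_j$ partition $B$.

**Theorem 3 (main theorem; Frost et al., 2024, Theorem 3)** *Let the benchmark have length $k$, coverage $c$, and $b$ mistakes, and let $0<\alpha<\beta<1$. On the family $\mathcal R^{(\le k)}$, with $\ell=\alpha c/k$ and $s=(1-\beta)c$, Algorithm 1 does not fail. The list it returns has length at most $k/\alpha$, coverage at least $(1-\beta)c$, and at most $b/(\beta-\alpha)$ mistakes.*

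### 4.1. Proof ideas

Write $\lambda=b/(\beta-\alpha)$ for the target error rate. Rule $j$ is eligible as long as it has $\ell n$ uncovered examples. It never errs on more than $|B_j|$ examples, so its ratio is at most $\lambda$ as long as it has $|B_j|/\lambda$ uncovered examples. Both requirements are thus lower bounds on the same count, and we take their sum as the quota of rule $j$.

Over all $k$ rules, eligibility uses $\alpha|C|$ examples and accuracy uses $(\beta-\alpha)|C|$, for a total of $\beta|C|$. More examples of $C$ than that are still uncovered when the last iteration begins. Some rule is therefore above its quota at that moment, and it was above its quota at every earlier moment too. Appendix A gives the formal argument.

### 4.2. Tightness

Taking the maximum of the two requirements in place of their sum gives a slightly better factor, which turns out to be exact.

**Claim 4** *Under the hypotheses of Theorem 3, the output has at most $b/\gamma$ mistakes, where $\gamma=\beta-\alpha+\alpha/k$. Whenever $\alpha/k<1-\beta$, the factor $1/\gamma$ cannot be lowered, even for binary labels.*

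The condition $\alpha/k<1-\beta$ says that $\ell<s$; otherwise the algorithm always stops after one rule. Letting $k$ grow shows that $1/(\beta-\alpha)$ is the best factor independent of $k$. The improved upper bound can also be extracted from the original proof, by noting that at most $k-1$ rules are small. Claim 4 is proved in Appendix B.

## 5. Conclusion

The guarantees of the greedy algorithm can all be read off at the start of its last iteration. At that moment some benchmark rule exceeds its quota, and this rule bounds the error rate of every choice the algorithm makes. By Claim 4, a better worst-case factor requires a different algorithm or further assumptions. Which assumptions on the data would give one is a natural question for further work.

## Appendix A. Proof of main theorem

**Proof of Theorem 3** Put $\lambda=b/(\beta-\alpha)$ and give rule $j$ the quota $q_j=\ell n+|B_j|/\lambda$, reading $0/0$ as $0$ if $b=0$.

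Each selected rule covers at least $\ell n>0$ new examples, so the loop is entered a last time, say at $t=T$. At that moment fewer than $sn=(1-\beta)|C|$ examples are covered. Therefore
$$\sum_{j=1}^k|U_T\cap C_j|\;>\;\beta|C|\;=\;\alpha|C|+(\beta-\alpha)|C|\;\ge\;\sum_{j=1}^k q_j .$$
By the pigeonhole principle, some $j$ satisfies $|U_T\cap C_j|>q_j$. For every $t\le T$ we have $U_t\supseteq U_T$, and so
$$|U_t\cap C_j|>\ell n\qquad\text{and}\qquad |B_j|\le\lambda\,|U_t\cap C_j| .$$

By the first inequality, rule $j$ is eligible at every iteration. The algorithm thus never fails, and it leaves the loop with coverage at least $s=(1-\beta)c$.

By the second, rule $j$ always has ratio at most $\lambda$, and hence so does the selected rule. Each rule of the output thus errs on at most a $\lambda$ fraction of the examples it decides, so the same holds for the whole list.

Finally, the first $T-1$ rules cover fewer than $sn$ examples, so $T\ell<s+\ell\le(1-\beta+\alpha)c<c$. The length $T$ is therefore less than $c/\ell=k/\alpha$. ∎

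## Appendix B. Tightness

**Proof of Claim 4**

**Upper bound.** Appendix A uses only three properties of the quotas: $q_j\ge\ell n$, $\lambda q_j\ge|B_j|$, and $\sum_j q_j\le\beta|C|$. Take $\lambda=b/\gamma$ and $q_j=\max\{\ell n,\ |B_j|/\lambda\}$, again with $0/0=0$. The first two properties are immediate. If every quota equals $\ell n$, their sum is $\alpha|C|<\beta|C|$. Otherwise at most $k-1$ of them equal $\ell n$, and the sum is at most $(k-1)\ell n+\gamma|C|=\beta|C|$.

**The instance.** Assume $\alpha/k<1-\beta$. For an integer $N$, set
$$a=\lceil \alpha N/k\rceil-1,\qquad g=\lceil(1-\beta)N\rceil-1,\qquad d=N-(k-1)a-g .$$
Then $d/N\to\gamma$ as $N\to\infty$. Take $N$ large enough that $a\ge1$, $g\ge\alpha N/k$, and $d\ge3$. The examples are distinct points with labels in $\{0,1\}$, divided into disjoint blocks:

- $A_1,\dots,A_{k-1}$, each of size $a$, and $G$, of size $g$, with all labels $1$;
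- $D$, of size $d$, with exactly one label $0$;
- $H$, of size $Nd+1$, with exactly $N$ labels $0$;
- $Z$, twice as large as all other blocks together, with half its labels $0$.

Let $\mathcal R$ consist of the rules with label $1$ that cover $A_1,\dots,A_{k-1}$, $G\cup D$, $G$, and $H$, respectively. The first $k$ of these form the benchmark. Thus $|C|=N$, $b=1/N$, $\ell n=\alpha N/k$, and $sn=(1-\beta)N$.

**The run.** A conjunction with no unnegated condition covers all of $Z$. While $Z$ is uncovered, its ratio is at least $1/3$ with either label.

Any other conjunction covers one of $\emptyset$, $A_i$, $G$, $D$, $G\cup D$, or $H$. The empty set and the $A_i$ are too small to be eligible. Each of $G$, $D$, and $H$ has at most a $1/d$ fraction of labels $0$, so predicting $0$ on them gives ratio at least $2/3$.

The first iteration therefore covers $G$, the only eligible set with ratio $0$. Since $g<sn$, there is a second iteration. With label $1$, the sets $D$ and $G\cup D$ now have ratio $1/d\le1/3$, while $H$ has the smaller ratio $N/(Nd+1)$. As $|H|>N$, the algorithm selects $H$ and stops. The mistakes of the output, divided by $b$, equal
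$$\frac{N^2}{Nd+1+g},$$
which tends to $1/\gamma$ as $N\to\infty$. ∎
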